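# How Much Does Reflection Help? A Formula for the Sampling Complexity of In-Context Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context search, a language model attempts a solution, reflects on the failure, and tries again. Wolf, Wies and Shashua (2026) analyzed one update rule for this process and showed that it is efficient when reflection points at the earliest error. We characterize the best expected number of attempts achievable by *any* procedure. The base model is an arbitrary prior over reasoning traces of length at most $n$, and reflection is a noisy channel whose output depends on where the attempt first goes wrong. From the prior and the Hellinger distances of the channel we define an explicit quantity $\mathcal G$. For every channel, every procedure needs $\Omega(\mathcal G)$ attempts. For every monotone channel, and for a wider regular class, sampling from the exact posterior needs $O(\mathcal G\log n)$. The logarithm is unavoidable in the wider class, and disappears for uniform priors with depth-dependent monotone channels. The formula shows that error localization is unnecessary: one weak bit per attempt can give an exponential gain. Finally, we show that downweighting only the flagged step has a sharp noise threshold, beyond which it is exponentially slower than the posterior.

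## 1 Introduction

Reasoning models often solve a problem through a sequence of attempts, each conditioned on critiques of the earlier ones. Wolf, Wies and Shashua [1] proposed to view this as inference: the base model is a prior over reasoning traces, reflection supplies evidence, and the context carries the posterior. They studied a rule that lowers the logit of each flagged step. It needs polynomially many attempts if reflection finds the earliest error with non-negligible probability, and it can need exponentially many if reflection is late.

These results leave much of the underlying question open. A critic may blame a correct step, name only a region of the trace, or merely report that an attempt looks promising. The negative results of [1] concern particular update rules, so they do not tell us whether such feedback is useless or only badly used. The positive result sees the base model through a few worst-case parameters. We therefore ask: **given a base model and a critic, how many attempts does the best possible search need?**

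We answer with an explicit quantity, the *reflective guesswork* $\mathcal G$. It comes from a deterministic water-filling process, in which each trace receives effort in proportion to its prior probability until it has collected one unit of evidence. Without reflection, $\mathcal G$ is within a factor two of the classical guesswork of the prior. With perfect reflection, it counts the wrong steps that the base model ranks above the correct ones.

Our contributions are:

- **A characterization.** Every procedure needs at least $\mathcal G/400$ attempts in expectation (Theorem 4.2). For monotone reflection, posterior sampling needs at most $100(7+\log n)\mathcal G$ (Theorem 4.3). The gap does not depend on the prior, the branching factor or the noise level.
- **A criterion for polynomial search.** If attempts may stop early, then for any channel determined by the last correct prefix, polynomially many attempts suffice exactly when $\mathcal G$ is polynomial (Corollary 4.5). For uniform priors we give a closed form, tight up to absolute constants (Corollary 4.6).
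- **A threshold for local reweighting.** Under the noisy reflection described in [1], the local rule becomes exponential once the critic's accuracy falls below $1-1/W$, where $W$ is the branching factor. Posterior sampling stays linear (Theorem 5.1).

## 2 Related Work

**In-context search:** The closest work is [1], which builds on the tree-search view of [2]. We adopt its prefix tree, its cost measure, and the Bayesian model of its Section 5.2. Other work analyzes generation with process verifiers [3, 4] and the emergence of search under reinforcement learning [5]. Our aim is instead the optimal cost for each pair of a prior and a reflection channel.

**Guessing and noisy search:** Without reflection, our problem is the guessing problem of Massey and Arikan [6, 7]. Burin and Shayevitz [8] allow a noisy question before guessing starts, whereas here every wrong guess is itself a noisy question. In noisy binary and graph search [9, 10], replies indicate the direction of the target. Our replies depend only on the matched prefix, so many steps may have to be guessed together before any signal appears.

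**Posterior sampling:** Guha and Munagala [11] conjectured that Thompson sampling makes at most twice as many mistakes as the Bayes-optimal policy, and proved this for two arms. Sellke and Valiant [12] proved it for any number of independent arms. Their theorem does not cover our setting, where a reflection on one trace is evidence about exponentially many others.

**Techniques:** We use energies and the maximum principle on trees [13], and exponential clocks as in Rubin's construction [14]. Our lower-bound potential is modeled on Whittle's integral formula for bandits [15]. The recursion behind Theorem 5.1 is in the spirit of Tóth's analysis of self-repelling walks [16].

## 3 In-Context Search with a Reflection Channel

### 3.1 The Base Model as a Prior

Prefixes of reasoning traces form a finite rooted tree of depth at most $n$. Its leaves $\mathcal Y$ are the complete traces. We write $u\le w$ if $u$ is a prefix of $w$, $x\wedge y$ for the longest common prefix, and $\mathcal Y_w$ for the leaves extending $w$. For weights $m$ on leaves, $m(w)$ is the total weight of $\mathcal Y_w$.

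The base model is a distribution $\pi$ on $\mathcal Y$. As in [1, Appendix D], there is one correct trace $Y\sim\pi$.

### 3.2 Reflection as a Channel

**Definition 3.1 (Reflection channel).** In each round the searcher submits an attempt $x\in\mathcal Y$. If $x=Y$, it receives the symbol $\top$ and stops. Otherwise it receives a message from a finite alphabet not containing $\top$, drawn afresh from a known law $Q_{x,\,x\wedge Y}$. We set $Q_{x,x}=\delta_\top$.

A message can be a step index, a score or a written critique. We write $T^*$ for the least expected number of attempts over all adaptive procedures. Distances between laws are measured by $H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$.

**Definition 3.2 (Resolution).** A *resolution* is a function $h(u,w)\in[0,1]$ on pairs $u<w$. It is nondecreasing in $w$, equals $1$ when $w$ is a leaf, and satisfies $h(b,w)\le4h(u,w)$ for $u<b<w$.

- The channel is *bounded by $h$* if $H^2(Q_{x,u},Q_{x,w})\le h(u,w)$ whenever $u<w\le x$.
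- The channel is *$\kappa$-regular for $h$*, where $\kappa\ge1$, if $H^2(Q_{x,u},R)\ge h(u,w)/\kappa$ whenever $u<w\le x$ and $R$ is a mixture of the laws $Q_{x,b}$ with $w\le b\le x$.

Every channel is bounded by its *canonical resolution*
$$h(u,w)=\max\{H^2(Q_{x,u},Q_{x,b}):\ u<b\le w,\ x\in\mathcal Y_b\}.$$
The factor-4 condition holds here by the triangle inequality for $H$.

Regularity says that further progress cannot hide progress already made. Call a channel *monotone* if $Q_{x,u}=Q_u$ does not depend on $x$, and the messages can be ordered so that
$$Q_u(z)Q_w(z')\ge Q_u(z')Q_w(z)\qquad\text{for } u<w,\ z<z'.$$
This is the monotone likelihood ratio property.

**Lemma 3.3.** A monotone channel has canonical resolution $h(u,w)=H^2(Q_u,Q_w)$ and is $1$-regular for it.

### 3.3 Exact Posterior Updates

*Posterior sampling* draws each attempt from the conditional law of $Y$ given the history. We write $T_{\rm PS}$ for its expected number of attempts.

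The update takes one backward pass over the failed attempt. Let $u_0<\dots<u_\ell=x$ be its prefixes, $z$ the message, and $p_i$ the current probability of the step $u_i\to u_{i+1}$. Bayes' rule gives
$$B_\ell=0,\qquad B_i=p_iB_{i+1}+(1-p_i)Q_{x,u_i}(z),\qquad p_i\leftarrow p_iB_{i+1}/B_i .$$
The other steps out of $u_i$ keep their relative weights, and a prefix with $B_i=0$ is never visited again. Thus the posterior also acts by changing logits, but it may change every step of the failed attempt.

## 4 How Much Does Reflection Help?

### 4.1 Reflective Guesswork

**Definition 4.1 (Water-filling).** Fix a resolution $h$, a prefix $u$ and a child $v$ of $u$. Starting from zero at time $s=0$, each $y\in\mathcal Y_v$ with $\pi(y)>0$ accumulates *effort* $\nu_s(y)$ at rate $\pi(y)$. Its *evidence* is
$$\sum_{x\in\mathcal Y_v}\nu_s(x)\,h(u,x\wedge y).$$
At the first time $s_u(y)$ at which its evidence reaches $1$, the trace *freezes* and its effort stops growing. Thus $\nu_s(y)=\pi(y)\min\{s,s_u(y)\}$. The *reflective guesswork* is
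$$\boxed{\ \mathcal G(\pi,h)=1+\sum_{y\ne y'}\pi(y)\pi(y')\,\min\{s_{y\wedge y'}(y),\ s_{y\wedge y'}(y')\}.\ }$$

Traces of prior zero are omitted. The process is piecewise linear, and $0<s_u(y)\le1/\pi(y)$ because $h(u,y)=1$. Informally, two candidates are separated as soon as the easier one has been tested.

There are two extreme cases.

- **No reflection.** If $h(u,w)=0$ for all internal $w$, then $s_u(y)=1/\pi(y)$. Hence $\mathcal G=2\,\mathbb E[\operatorname{rank}(Y)]-1$, where traces are ranked by prior probability.
- **Perfect reflection.** If $h\equiv1$, then $s_u(y)=1/\pi(v)$ for $y\in\mathcal Y_v$. Let $\operatorname{rank}_i$ be the rank of the $i$-th correct step among its siblings. Then
$$\mathcal G=1+2\,\mathbb E\sum_i(\operatorname{rank}_i-1).\tag{1}$$

### 4.2 Failure Modes

The first result applies to every way of using the context.

**Theorem 4.2 (No search beats reflective guesswork).** For every prior and every channel bounded by $h$,
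$$T^*\ge\mathcal G(\pi,h)/400 .$$

The proof, in Appendix C, constructs a function of the posterior that starts at $\Omega(\mathcal G-1)$, vanishes on success, and loses at most a constant per failed attempt in expectation.

### 4.3 Success Conditions

**Theorem 4.3 (Posterior sampling attains it).** For every prior and every channel that is $\kappa$-regular for $h$,
$$T_{\rm PS}\le100\,\kappa\,(7+\log n)\,\mathcal G(\pi,h).$$
In particular, for every prior and every monotone channel with its canonical resolution,
$$\mathcal G/400\ \le\ T^*\ \le\ T_{\rm PS}\ \le\ 100\,(7+\log n)\,\mathcal G .$$

The proof is in Appendix D. It first expresses $T_{\rm PS}$ exactly in terms of how quickly wrong subtrees lose their weight. The main difficulty is that noise can concentrate this weight on a few unpredictable traces. We control it with a Lyapunov function built from the water-filling, which avoids any union bound over traces.

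For example, suppose reflection names the first wrong step with probability at least $p_r$, and a later step otherwise. This is the memoryless form of the main assumption in [1]. The message naming the step after $u$ is impossible under every deeper prefix. The required Hellinger distances are therefore at least $1-\sqrt{1-p_r}\ge p_r/2$, and the channel is $(2/p_r)$-regular for $h\equiv1$. Theorem 4.3 then bounds the cost by $O(p_r^{-1}\log 2n)$ times (1), which can be far below $nW$.

**Proposition 4.4 (The logarithm is necessary).** For every $n$ there is a prior of depth $n$ with $\mathcal G<3$ for $h\equiv1$, and there are two channels, both bounded by $h$ and $30$-regular for $h$, with $T^*\le2$ and $T^*=\Omega(\log n)$ respectively.

Regularity can be dropped if attempts may stop early. Formally, the searcher may submit an internal prefix $b$, which fails and returns a message from $Q_{b\wedge Y}$.

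**Corollary 4.5 (Polynomial versus superpolynomial).** Let $Q_{x,u}=Q_u$ be arbitrary laws, let $h$ be canonical, and allow attempts to stop early. Then for every prior,
$$\mathcal G/400\le T^*\le200\,n\,(7+\log n)\,\mathcal G .$$

### 4.4 Uniform Priors

**Corollary 4.6 (Closed form).** Let $\pi$ be uniform on the $W$-ary tree of depth $n$, with $W\ge2$. Let the channel be monotone, with law $Q_i$ when exactly $i$ initial steps are correct, and put $Q_n=\delta_\top$. Then, with absolute constants,
$$T^*\asymp T_{\rm PS}\asymp\sum_{i=0}^{n-1}\Big(\sum_{d=1}^{n-i}W^{-d}H^2(Q_i,Q_{i+d})\Big)^{-1}.$$

So search is polynomial exactly when every depth $i$ has a lookahead $d$ for which $W^d/H^2(Q_i,Q_{i+d})$ is polynomially bounded. What matters is that the law of the reflection changes with progress. Substituting into the formula gives the following costs, where $k$ is the first wrong step and $n\ge2$.

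| Reflection | Optimal number of attempts |
|---|---|
| None | $\Theta(W^n)$ |
| Names step $k$ | $\Theta(nW)$ |
| Names step $n-\lfloor(n-k)/2\rfloor$ | $\Theta(nW^2)$ |
| One bit, with mean $\frac14+\frac{k-1}{2n}$ | $\Theta(n^3W)$ |
| Names the end of the length-$b$ block containing $k$, where $b$ divides $n$ | $\Theta(\frac nbW^b)$ |

The third critic never flags the first half of the trace, so local reweighting never changes those steps. Its feedback is nevertheless enough for polynomial search. The fourth critic names no step at all. The fifth has delay at most $b-1$, which shows that the exponential dependence on delay in [1] is necessary in the worst case for every procedure.

Lemma 3.3, Proposition 4.4 and both corollaries are proved in Appendix E.

## 5 Learning and Local Reweighting

### 5.1 Likelihood Training Yields Near-Optimal Search

The stagewise objective of [1] is $\mathbb E\log q(Y\mid\text{history})$, and the posterior maximizes it. This objective looks only one attempt ahead. By Theorems 4.2 and 4.3, for monotone channels its maximizer is nevertheless within $O(\log 2n)$ of the best long-horizon strategy.

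The transfer argument of [1, Proposition 5.1] also applies. Suppose a learned policy has expected excess log-loss $\Delta$, summed over the first $t$ rounds of a posterior-sampling rollout. By the chain rule, $\Delta$ is the KL divergence between the two transcript laws. By the Markov and Pinsker inequalities, the learned policy succeeds within $t$ attempts with probability at least $1-T_{\rm PS}/t-\sqrt{\Delta/2}$.

### 5.2 A Sharp Threshold for Local Reweighting

The local rule of [1] subtracts $\eta>0$ from the logit of each flagged step. Their Theorem 5.2 identifies this rule with the posterior, under the assumption that a reflection changes the posterior at only one prefix. The update in Section 3.3 does not generally have this property, and the difference can be exponential.

**Theorem 5.1 (Threshold for the local rule).** Let $\pi$ be uniform on the $W$-ary tree of depth $n$. Reflection flags the first wrong step with probability $p\in(0,1)$. Otherwise it flags the last correct step, or nothing if there is none. Put
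$$\lambda=(W-1)(1-p)/p .$$
For fixed $W,p,\eta$, the local rule, with every attempt started at the root, needs in expectation

1. $O(n\log n)$ attempts if $\lambda<1$;
2. $\Omega(\lambda^n)$ attempts if $\lambda>1$.

Posterior sampling needs $\Theta(nW)$ attempts for every $p$.

A false flag on a correct step must be matched by a flag on each of its $W-1$ siblings. Collecting those flags produces $\lambda$ false flags one level up. With $W=10$ and a critic that is right 80% of the time, the cost grows at least as $2.25^n$. The proof is in Appendix F.

## 6 Discussion

For monotone reflection, the cost of in-context search is determined up to a logarithm of the depth by the prior and by the Hellinger distances between critiques of less and more correct attempts. This suggests evaluating a critic by how sensitive its output is to progress, as well as by how often it names the right step. It also gives the update rule a larger role: feedback that is sufficient for the posterior can be exponentially costly for a local rule.

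We do not know whether $T_{\rm PS}=O(T^*)$ for all monotone channels. The channel that forces the logarithm in Proposition 4.4 is not monotone.

## References

[1] Y. Wolf, N. Wies, A. Shashua. When does in-context search help? A sampling-complexity theory of reflection-driven reasoning. arXiv:2607.06720, 2026.

[2] S. Shalev-Shwartz, A. Shashua. From reasoning to super-intelligence: A search-theoretic perspective. 2025.

[3] E. Botta et al. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.

[4] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[5] T. Yang, Y. Huang, Y. Liang, Y. Chi. Agentic transformers provably learn to search via reinforcement learning. arXiv:2606.00183, 2026.

[6] J. Massey. Guessing and entropy. ISIT, 1994.

[7] E. Arikan. An inequality on guessing and its application to sequential decoding. IEEE Trans. Inf. Theory, 1996.

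[8] A. Burin, O. Shayevitz. Reducing guesswork via an unreliable oracle. arXiv:1703.01672, 2017.

[9] M. Ben-Or, A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). FOCS, 2008.

[10] E. Emamjomeh-Zadeh, D. Kempe, V. Singhal. Deterministic and probabilistic binary search in graphs. STOC, 2016.

[11] S. Guha, K. Munagala. Stochastic regret minimization via Thompson sampling. COLT, 2014.

[12] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[13] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[14] B. Davis. Reinforced random walk. Probab. Theory Related Fields, 1990.

[15] P. Whittle. Multi-armed bandits and the Gittins index. J. Roy. Statist. Soc. B, 1980.

[16] B. Tóth. The "true" self-avoiding walk with bond repulsion on $\mathbb Z$: limit theorems. Ann. Probab., 1995.

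## A Limitations

**Assumptions:** We assume one correct trace, drawn from the base model, and a known memoryless channel. A critique depends on the correct trace only through its common prefix with the attempt, so hints about the solution are excluded. The upper bound of [1] allows several fixed correct traces and history-dependent reflection, and is not subsumed by ours.

**Results:** We bound the expected number of attempts and do not optimize constants. Evaluating $\mathcal G$ on a large tree without symmetry may be expensive, although posterior sampling never needs its value. We report no experiments.

## B Tree Potentials for Analysis

Fix a non-root node $v$ with parent $u$. Put $d_v=h(u,v)$, and $d_w=h(u,w)-h(u,\operatorname{parent}(w))\ge0$ for $w>v$. For nonnegative weights $\mu,\mu'$ on $\mathcal Y_v$, write $|\mu|=\mu(v)$ and
$$K\mu(w)=\sum_{x\in\mathcal Y_v}\mu(x)h(u,x\wedge w)=\sum_{v\le b\le w}d_b\,\mu(b),$$
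$$\langle\mu,\mu'\rangle=\sum_{y\in\mathcal Y_v}\mu'(y)K\mu(y)=\sum_{w\ge v}d_w\,\mu(w)\mu'(w).$$
This form is positive semidefinite.

Let $\nu_s$ be the water-filling in $v$, and let $t_v(s)=|\nu_s|$. A leaf of positive prior is *active* if $s<s_u(y)$, and *frozen* otherwise. Active leaves have $\nu_s(y)=s\pi(y)$ and $K\nu_s(y)<1$. Frozen leaves have $K\nu_s(y)\ge1$.

**Lemma B.1.**

(a) The restriction $\mu$ of $\nu_s$ to any set of leaves satisfies $\langle\mu,\mu\rangle\le2|\mu|$.

(b) If $\mu\le s\pi$ and $\langle\mu,\mu\rangle\le c|\mu|$, then $|\mu|\le2(c+1)t_v(s)$.

(c) If $K\mu\le1$ on the support of $\mu$, then $K\mu\le1$ on all of $\mathcal Y_v$.

*Proof.* (a) Fix the set and let $\mu_s$ be the restriction. Only active leaves grow, and $K\mu_s\le1$ on them. Hence $\frac{d}{ds}\langle\mu_s,\mu_s\rangle\le2\frac d{ds}|\mu_s|$. Integrate from $0$.

(b) Write $t=t_v(s)$. Active leaves carry $\mu$-weight at most $t$, and frozen leaves carry at most $\langle\mu,\nu_s\rangle$. By Cauchy–Schwarz and (a),
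$$|\mu|\le t+\sqrt{2c|\mu|t}\le t+|\mu|/2+ct .$$

(c) Assume $\mu\ne0$. Given $x$, choose $y$ in the support with $x\wedge y$ deepest. Every $y'$ in the support has $x\wedge y'\le y\wedge y'$, so $K\mu(x)\le K\mu(y)$. ∎

**Profiles.** A *profile* is a bounded, concave, nondecreasing, Lipschitz function on $[0,\infty)$ that vanishes at $0$. For profiles $f,g$, Fubini's theorem gives
$$[f,g]:=\int_0^\infty f'g'\,ds=\int_{(0,\infty)}f\,d\rho_g ,\tag{2}$$
where $\rho_g=-dg'$ is a nonnegative measure of mass $g'(0+)$. So the bracket is symmetric, and it is nondecreasing in each argument under the pointwise order.

Write $v\sim w$ for ordered pairs of distinct siblings. Since $t_v'(s)$ is the prior mass of the active leaves,
$$\mathcal G=1+\sum_{v\sim w}[t_v,t_w].\tag{3}$$

**Null updates.** For $x\in\mathcal Y_v$, the *null update* of weights $m$ draws $Z\sim Q_{x,u}$ and sets
$$\widetilde m(y)=m(y)\,\frac{Q_{x,x\wedge y}(Z)}{Q_{x,u}(Z)}\qquad(y\in\mathcal Y_v).$$
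Weights outside $\mathcal Y_v$ are unchanged. This describes an attempt when $u$ is correct and $v$ is wrong. Note that $\widetilde m(x)=0$ and $\mathbb E\widetilde m(y)\le m(y)$.

**Lemma B.2.** Let $v\sim w$. Let $F(m)$ depend only on the weights in $\mathcal Y_v\cup\mathcal Y_w$, be homogeneous of degree one, and vanish when $m(v)m(w)=0$. Suppose the posterior is $m$ and $x$ is attempted. The expected value of $F$ at the next posterior is $F(m)$ if $x\notin\mathcal Y_v\cup\mathcal Y_w$. It is $\mathbb EF(\widetilde m)$, with the null update in $v$, if $x\in\mathcal Y_v$.

*Proof.* Let $m^z(y)=m(y)Q_{x,x\wedge y}(z)$. The reply $z$ has probability equal to the total weight of $m^z$, and the next posterior is $m^z$ normalized. By homogeneity, the expectation is $\sum_zF(m^z)$.

In the first case, $x\wedge y$ is constant on $\mathcal Y_v\cup\mathcal Y_w$, so the sum is $F(m)$. In the second, $m^z=Q_{x,u}(z)\,m$ on $\mathcal Y_w$. Terms with $Q_{x,u}(z)=0$ therefore vanish, and we factor $Q_{x,u}(z)$ out of the others. ∎

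## C Proof of Theorem 4.2

For weights $m$ on $\mathcal Y_v$, define, with $0/0=0$,
$$g_v(m)=\max\Big\{\sum_{y\in\mathcal Y_v}\frac{a(y)m(y)}{a(y)+m(y)}\ :\ a\ge0,\ Ka\le1\text{ on }\mathcal Y_v\Big\}.$$
Put $g_v^m(s)=g_v(sm)$. The objective is jointly concave in $(a,m)$, and the constraint is convex and forces $a(y)\le1$. Hence $g_v^m$ is a profile, bounded by $|\mathcal Y_v|$, with initial slope at most $m(v)$.

**Lemma C.1.** $g_v^\pi(s)\ge t_v(s)/10$.

*Proof.* Let $S=\{y:K\nu_s(y)\le4\}$. By Lemma B.1(a) and Markov's inequality, $\nu_s(S)\ge t_v(s)/2$. By Lemma B.1(c), $a=\frac14\nu_s\mathbf 1_S$ is feasible. Since $s\pi\ge4a$, its value is at least $\frac45|a|\ge t_v(s)/10$. ∎

**Lemma C.2.** Every null update satisfies $\mathbb E\,g_v(\widetilde m)\ge g_v(m)-2$.

*Proof.* Let $\varphi(r)=r/(1+r)$. For $r>0$ and $\ell\ge0$,
$$\varphi(r)-\varphi(r\ell)=\frac{r(1-\ell)}{(1+r)^2}+\frac{r^2(1-\ell)^2}{(1+r)^2(1+r\ell)} .$$
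Cauchy–Schwarz gives $(1+\sqrt\ell)^2\le(1+1/r)(1+r\ell)$, so the last term is at most $(1-\sqrt\ell)^2$. If $\ell$ is random with $\mathbb E\ell\le1$, it follows that
$$\varphi(r)-\mathbb E\varphi(r\ell)\le1-\mathbb E\ell+\mathbb E(1-\sqrt\ell)^2=2(1-\mathbb E\sqrt\ell).$$
For $\ell=Q_{x,x\wedge y}(Z)/Q_{x,u}(Z)$, the right side is $2H^2(Q_{x,u},Q_{x,x\wedge y})\le2h(u,x\wedge y)$.

Let $a$ be optimal for $m$, and use the same $a$ for $\widetilde m$. The nonzero terms of the objective are $a(y)\varphi(m(y)/a(y))$. So the expected loss is at most $2Ka(x)\le2$. ∎

We now complete the proof. Let
$$V(m)=\sum_{v\sim w}[g_v^m,g_w^m].$$
Since $[f(c\,\cdot),g(c\,\cdot)]=c[f,g]$, each term satisfies the hypotheses of Lemma B.2.

Suppose the posterior is $m$ and $x\in\mathcal Y_v$ is attempted. Lemma C.2, applied to $sm$, gives $\mathbb Eg_v^{\widetilde m}(s)\ge g_v^m(s)-2$ for every $s$. By (2), the terms $(v,w)$ and $(w,v)$ each lose at most $2m(w)$ in expectation. The siblings $w$ of the nodes on the path to $x$ partition $\mathcal Y\setminus\{x\}$. So $V$ loses at most $4(1-m(x))$ in expectation, which is four times the probability that the attempt fails.

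The function $V$ is bounded on probability vectors and is zero after success. Summing over rounds, any procedure whose number of attempts $T$ has finite mean satisfies $V(\pi)\le4(\mathbb ET-1)$. On the other hand, Lemma C.1, (2) and (3) give $V(\pi)\ge(\mathcal G-1)/100$. Hence $\mathbb ET\ge1+(\mathcal G-1)/400$. ∎

## D Proof of Theorem 4.3

### D.1 An exact formula for posterior sampling

The *null process* in $v$ is the continuous-time Markov chain on weights over $\mathcal Y_v$ that performs the null update at $x$ with rate $m(x)$. Each jump sets another weight to zero. So the chain has finitely many reachable states and is absorbed at zero.

Let $M_v(s;m)$ be its expected total weight at time $s$, started from $m$, and put $M_v(s)=M_v(s;\pi)$. This function is nonincreasing and decays exponentially.

**Lemma D.1.** For every channel,
$$T_{\rm PS}=1+\sum_{v\sim w}\int_0^\infty M_v(s)M_w(s)\,ds .$$

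*Proof.* Let $F_{vw}(m)=\int_0^\infty M_v(s;m)M_w(s;m)\,ds$. Since $M_v(s;cm)=cM_v(cs;m)$, Lemma B.2 applies to $F_{vw}$. The backward equation reads
$$\partial_sM_v(s;m)=\sum_{x\in\mathcal Y_v}m(x)\big(\mathbb EM_v(s;\widetilde m)-M_v(s;m)\big),$$
where $\widetilde m$ is the null update at $x$. Posterior sampling attempts $x$ with probability $m(x)$. So the expected change of $F_{vw}$ in one round is
$$\int_0^\infty\partial_s\big(M_v(s;m)M_w(s;m)\big)\,ds=-m(v)m(w).$$
Moreover, $\sum_{v\sim w}m(v)m(w)=1-\sum_ym(y)^2$ is the probability that the round fails. The search ends within $|\mathcal Y|$ rounds, and then every $F_{vw}$ is zero. Hence $\sum_{v\sim w} F_{vw}(\pi)$ is the expected number of failures. ∎

### D.2 Decay of a wrong subtree

**Lemma D.2.** If the channel is $\kappa$-regular for $h$, then for all $s>0$,
$$M_v(2\kappa s)\le(1+\sqrt6)\,t_v(s)/s .$$

*Proof.* Assume $\pi(v)>0$ and discard nodes of prior zero. Fix $s$, and write $\nu=\nu_s$ and $t=t_v(s)$. Define $\theta_w$ for $w\ge v$ by
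$$\sum_{v\le b\le w}\theta_b=\min\{1,K\nu(w)\}.$$
Then $0\le\theta_w\le d_w\nu(w)$. The $\theta_w$ sum to at most $1$ along every path, and to exactly $1$ along the path to a frozen leaf.

For weights $m$, put
$$r_w=\frac{m(w)}{\nu(w)},\qquad A_w=\sum_{v\le b\le w}\theta_br_b\le Km(w),$$
$$\Phi(m)=\sum_{w\ge v}\theta_w\nu(w)\sqrt{r_w},\qquad D(m)=\sum_{w\ge v}\theta_w\nu(w)\sqrt{r_w}\,A_w .$$

*Step 1: $\Phi$ has drift at most $-D/\kappa$.* Suppose $m(w)>0$. A null update at $x$ multiplies $m(w)$ by $R(Z)/Q_{x,u}(Z)$, where
$$R=\sum_{y\in\mathcal Y_w}\frac{m(y)}{m(w)}\,Q_{x,x\wedge y}.$$
Each $x\wedge y$ here lies between $x\wedge w$ and $x$. Regularity therefore gives
$$\mathbb E\sqrt{\widetilde m(w)}\le\sqrt{m(w)}\,\big(1-h(u,x\wedge w)/\kappa\big).$$
Summing over $x$ with rates $m(x)$, the drift of $\sqrt{r_w}$ is at most $-\sqrt{r_w}\,Km(w)/\kappa\le-\sqrt{r_w}A_w/\kappa$.

*Step 2: $\Phi^3\le3t^2D$.* Let
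$$\sigma_b=\frac1{\nu(b)}\sum_{w\ge b}\theta_w\nu(w)\sqrt{r_w}.$$
Then $\Phi=t\sigma_v$, and exchanging sums gives $D=\sum_b\theta_br_b\nu(b)\sigma_b$. By Cauchy–Schwarz and the bound on path sums,
$$(\nu(b)\sigma_b)^2\le\Big(\sum_{w\ge b}\theta_w\nu(w)\Big)\Big(\sum_{w\ge b}\theta_wm(w)\Big)\le\nu(b)m(b).$$
Hence $\sigma_b\le\sqrt{r_b}$.

For internal $b$, the $\nu$-weighted average of $\sigma_c$ over its children $c$ is $\sigma_b-\theta_b\sqrt{r_b}$. For a leaf, this last expression is zero. In both cases, using Jensen's inequality,
$$\nu(b)\sigma_b^3-\sum_c\nu(c)\sigma_c^3\le\nu(b)\big(\sigma_b^3-(\sigma_b-\theta_b\sqrt{r_b})^3\big)\le3\nu(b)\sigma_b^2\theta_b\sqrt{r_b}\le3\theta_br_b\nu(b)\sigma_b .$$
Summing over $b$, the left side telescopes and gives $t\sigma_v^3\le3D$.

*Step 3: frozen leaves have total $m$-weight at most $\Phi/\sqrt s+\sqrt s\,D$.* We can write
$$\frac\Phi s+D=\sum_{y:\,m(y)>0}m(y)\sum_{v\le w\le y}\theta_w\frac{1/s+A_w}{\sqrt{r_w}} .$$
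Along a path, $A_w$ has increments $\theta_wr_w$, so
$$\sum_{v\le w\le y}\frac{\theta_wr_w}{(1/s+A_w)^2}\le\int_0^\infty\frac{dA}{(1/s+A)^2}=s .$$
For frozen $y$ with $m(y)>0$, Hölder's inequality now gives
$$1=\sum_{v\le w\le y}\theta_w\le\Big(\sum_{v\le w\le y}\theta_w\frac{1/s+A_w}{\sqrt{r_w}}\Big)^{2/3}s^{1/3}.$$
So the inner sum is at least $s^{-1/2}$, which proves the claim.

*Step 4: integration.* Let $m_\tau$ be the null process at time $\kappa\tau$, started from $\pi$, and let $e(\tau)=\mathbb E\Phi(m_\tau)$. Steps 1 and 2 and Jensen's inequality give
$$e'\le-\mathbb ED(m_\tau)\le-e^3/(3t^2).$$
Thus $e$ is nonincreasing, and $(e^{-2})'\ge2/(3t^2)$ while $e>0$. It follows that $e(s)\le t\sqrt{3/(2s)}$.

By Step 3, the expected weight of the frozen leaves, integrated over $\tau\in[s,2s]$, is at most
$$\sqrt s\,e(s)+\sqrt s\,\big(e(s)-e(2s)\big)\le\sqrt6\,t .$$
An active leaf has $\mathbb Em_\tau(y)\le\pi(y)=\nu(y)/s$, so the active leaves contribute at most $t$ to the same integral. Since $M_v$ is nonincreasing, $sM_v(2\kappa s)\le(1+\sqrt6)t$. ∎

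### D.3 Summing over the tree

For $y\ne y'$, let $s^-\le s^+$ be the two freezing times $s_{y\wedge y'}(y)$ and $s_{y\wedge y'}(y')$. Direct integration gives
$$\int_0^\infty\frac{\min\{s,s^-\}\min\{s,s^+\}}{s^2}\,ds=s^-\Big(2+\log\frac{s^+}{s^-}\Big).$$
Since $2(1+\sqrt6)^2<24$, Lemmas D.1 and D.2 yield
$$T_{\rm PS}\le1+24\kappa\sum_{y\ne y'}\pi(y)\pi(y')\,s^-\Big(2+\log\frac{s^+}{s^-}\Big).\tag{4}$$
It remains to show that the logarithm is $O(\log 2n)$ on average.

**Lemma D.3.** $J:=\sum_{y\ne y'}\pi(y)\pi(y')(s^-)^{3/4}(s^+)^{1/4}\le648\,n\,\mathcal G$.

*Proof.* For an internal node $u$, let
$$E_u=\sum_{y,y'\in\mathcal Y_u}\pi(y)\pi(y')\min\{s_u(y),s_u(y')\}.$$
The sum runs over all pairs, including equal ones. Define $J_u$ in the same way, with $\min^{3/4}\max^{1/4}$ in place of $\min$. Then $J\le\sum_uJ_u$.

For $a,b>0$ and $\delta=\log(a/b)$,
$$\min\{a,b\}=\sqrt{ab}\,e^{-|\delta|/2},\qquad\min\{a,b\}^{3/4}\max\{a,b\}^{1/4}=\sqrt{ab}\,e^{-|\delta|/4}.$$
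The function $2e^{-|\delta|/2}-e^{-|\delta|/4}$ has Fourier transform
$$\frac{2}{\frac14+\xi^2}-\frac{1/2}{\frac1{16}+\xi^2}=\frac{3\xi^2/2}{(\frac14+\xi^2)(\frac1{16}+\xi^2)}\ge0 .$$
It is therefore positive definite, and $J_u\le2E_u$.

Next, for $v>u$ let $\hat t_v(s)=\sum_{y\in\mathcal Y_v}\pi(y)\min\{s,s_u(y)\}$. We claim that $\hat t_v\le18\,t_v$. If $v$ is a child of $u$, then $\hat t_v=t_v$. Otherwise let $b>u$ be the parent of $v$. Take the water-filling in the child of $u$ above $v$, and let $\mu$ be its restriction to $\mathcal Y_v$. Then $\mu\le s\pi$ and $|\mu|=\hat t_v(s)$. By Lemma B.1(a), $\langle\mu,\mu\rangle\le2|\mu|$ for the form defined by $h(u,\cdot)$. Since $h(b,\cdot)\le4h(u,\cdot)$, we have $\langle\mu,\mu\rangle\le8|\mu|$ for the form defined by $h(b,\cdot)$. Lemma B.1(b) proves the claim.

The diagonal of $E_u$ contributes at most $\pi(u)$, because $s_u(y)\le1/\pi(y)$. Grouping the other pairs by where they split and using (2),
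$$E_u\le\pi(u)+\sum_{v\sim w,\ v,w>u}[\hat t_v,\hat t_w]\le\pi(u)+324\sum_{v\sim w,\ v,w>u}[t_v,t_w].$$
Each node has at most $n$ strict ancestors. Hence $\sum_uE_u\le n+324n(\mathcal G-1)\le324\,n\,\mathcal G$. ∎

We now complete the proof. Let $A=\mathcal G-1$, which we may assume positive. Jensen's inequality, with probability weights $\pi(y)\pi(y')s^-/A$, gives
$$\sum_{y\ne y'}\pi(y)\pi(y')s^-\log\frac{s^+}{s^-}\le4A\log\frac JA\le4A\log\frac{648n\mathcal G}{A}\le4\mathcal G\log(648n).$$
The last step uses that $A\log(c/A)$ increases for $A\le c/e$. Substituting into (4),
$$T_{\rm PS}\le\kappa\,\mathcal G\,\big(48+96\log(648n)\big)\le100\,\kappa\,(7+\log n)\,\mathcal G .$$
The statement for monotone channels follows from Lemma 3.3 and Theorem 4.2. ∎

## E Proofs of Lemma 3.3, Proposition 4.4 and the Corollaries

**Proof of Lemma 3.3.** Place $\top$ last in the order, so that monotonicity extends to leaves. Let $u<b\le w\le x$, and let $R$ be a mixture of laws at nodes between $w$ and $x$. Put $P=Q_u$ and $Q=Q_b$. The defining inequality is linear in each law, so it holds for both $(P,Q)$ and $(Q,R)$.

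If $P(z)R(z)>0$, then $Q(z)>0$. Indeed, suppose $Q(z)=0$ and take $z'$ with $Q(z')>0$. Then $z'<z$ violates the inequality for $(P,Q)$, and $z'>z$ violates it for $(Q,R)$.

On the support of $Q$, the ratio $P/Q$ is nonincreasing and $R/Q$ is nondecreasing. Chebyshev's sum inequality gives
$$\sum_z\sqrt{P(z)R(z)}=\mathbb E_Q\Big[\sqrt{P/Q}\sqrt{R/Q}\Big]\le\mathbb E_Q\sqrt{P/Q}\ \,\mathbb E_Q\sqrt{R/Q}\le\sum_z\sqrt{P(z)Q(z)} .$$
Thus $H^2(Q_u,R)\ge H^2(Q_u,Q_b)$, which gives both claims. ∎

**Proof of Proposition 4.4.** Take a path of internal nodes $u_0<\dots<u_{n-1}$. Attach one leaf to each, and a second leaf to $u_{n-1}$. Let $\pi$ be uniform on the $n+1$ leaves. By (1), $\mathcal G=1+2n/(n+1)$. Every channel is bounded by $h\equiv1$.

The first channel reports $x\wedge Y$. It is $1$-regular, and attempting a deepest leaf reveals $Y$. So $T^*\le2$.

In the second channel, $Q_{u_i}$ consists of independent signs $z_0,\dots,z_{n-1}$. All are fair, except that $\Pr(z_i=1)=3/4$. Under every deeper internal node, $z_i$ is fair. By data processing, the Hellinger distances required for regularity are at least $1-\sqrt{3/8}-\sqrt{1/8}>1/30$.

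Each $Q_{u_i}$ is at most $3/2$ times the uniform law. So $\Pr(T=j\mid Y=y)$ is at most $(3/2)^{j-1}$ times the probability that the $j$-th attempt is $y$ when all messages are uniform. Averaging over $y$ gives $\Pr(T=j)\le(3/2)^{j-1}/(n+1)$. Hence $T^*=\Omega(\log n)$. ∎

**Proof of Corollary 4.5.** Stopping at $b$ is equivalent to attempting a new leaf of prior zero attached to $b$. Adding these leaves does not change $\mathcal G$, so Theorem 4.2 gives the lower bound.

For the upper bound, we simulate a new channel on the original tree, using two attempts per round. Attempt $x$. If it fails, draw $j$ uniformly from $\{1,\dots,n\}$ and submit $x$ truncated to at most $j$ steps. The new message is $j$ together with the second reply.

Let $u<w\le x$ with $w$ internal, and choose $u<b\le w$ with $h(u,w)=H^2(Q_u,Q_b)$. Suppose $j$ is the depth of $b$. Then the reply has law $Q_u$ if $x\wedge Y=u$, and law $Q_b$ if $w\le x\wedge Y<x$. So every mixture over the latter cases has $H^2\ge h(u,w)/n$ from the former. Mixing in $\delta_\top$ only increases this distance, and the case $w=x$ is immediate. The new channel is thus $n$-regular for $h$, and Theorem 4.3 applies. ∎

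**Proof of Corollary 4.6.** Let $I_i$ be the inner sum, and let $u$ have depth $i$. By symmetry, all leaves below $u$ freeze at the same time $s_i$, where
$$\frac{W^i}{s_i}=\Big(1-\frac1W\Big)\sum_{d=1}^{n-i-1}W^{-d}H^2(Q_i,Q_{i+d})+W^{-(n-i)}\ \in\ \Big[\Big(1-\frac1W\Big)I_i,\ I_i\Big].$$
Two independent traces split at depth $i$ with probability $W^{-i}(1-1/W)$. Hence
$$\tfrac12\sum_iI_i^{-1}\le\mathcal G-1\le\sum_iI_i^{-1}.$$
The logarithms in (4) vanish, so $T_{\rm PS}\le48\,\mathcal G$. Theorem 4.2 and the bound $I_i\le1$ finish the proof. ∎

## F Proof of Theorem 5.1

The channel is $Q_i=p\,\delta_{i+1}+(1-p)\delta_i$. It is monotone, and $H^2(Q_i,Q_{i+1})\ge1/2$. Corollary 4.6 gives $T_{\rm PS}\asymp nW$.

For the local rule at depth $j$, let $T_j$ be the number of attempts. Let $F_j$ be the number of attempts whose first step is wrong and for which nothing is flagged. Thus $T_0=1$, $F_0=0$ and $T_j\ge F_j$.

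**The recursion.** Consider depth $j+1$, and assume inductively that $\mathbb ET_j<\infty$. The attempts through the correct first step form a copy of the depth-$j$ search. In this copy, $F_j$ counts the flags placed on that first step.

Embed the process in continuous time, so that a first step with $k$ flags is attempted at rate $e^{-\eta k}$. This reproduces the local rule, and the $W$ first steps evolve independently. Condition on the sequence $\mathcal R$ of attempts and replies in the copy. The time $S$ of success is then a sum of $T_j$ independent exponential variables. All have mean at most $e^{\eta F_j}$, and the last has exactly that mean.

The flag count of a wrong first step is a birth process with rates $pe^{-\eta k}$, independent of $S$. Let $N$ be its value at time $S$. Each attempt on that step flags it with probability $p$, and otherwise contributes to $F_{j+1}$. Therefore
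$$\mathbb E[F_{j+1}\mid\mathcal R]=\lambda\,\mathbb E[N\mid\mathcal R],\qquad\mathbb ET_{j+1}=\mathbb ET_j+\frac{W-1}{p}\,\mathbb EN .\tag{5}$$

**Upper bound.** Under the birth process, $e^{\eta k}$ has constant drift $p(e^\eta-1)$. Hence
$$\mathbb E[e^{\eta N}\mid\mathcal R]\le1+(e^\eta-1)e^{\eta F_j}T_j\le e^{\eta(F_j+1)}T_j .$$
Jensen's inequality gives $\mathbb EN\le\mathbb EF_j+1+\eta^{-1}\log\mathbb ET_j$. In particular $\mathbb ET_{j+1}<\infty$, which closes the induction.

Now let $\lambda<1$ and $L=1+\eta^{-1}\log\mathbb ET_n$. By (5), $\mathbb EF_{j+1}\le\lambda(\mathbb EF_j+L)$ for $j<n$. So $\mathbb EN\le L/(1-\lambda)$ at every level, and
$$\mathbb ET_n\le1+\frac{n(W-1)}{p(1-\lambda)}\big(1+\eta^{-1}\log\mathbb ET_n\big).$$
This implies $\mathbb ET_n=O(n\log n)$.

**Lower bound.** The time $\tau_k$ at which the birth process reaches $k$ has mean at most $e^{\eta k}/(p(e^\eta-1))$. Since $S$ is at least an independent exponential variable of mean $e^{\eta F_j}$,
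$$\Pr(N<k\mid\mathcal R)=\Pr(S<\tau_k\mid\mathcal R)\le e^{-\eta F_j}\,\mathbb E\tau_k .$$
Summing over $1\le k\le F_j$ gives
$$\mathbb E[N\mid\mathcal R]\ge F_j-c,\qquad c=\frac1{p(e^\eta-1)(1-e^{-\eta})}.$$
Let $\lambda>1$ and $c^*=\lambda c/(\lambda-1)$. By (5), $\mathbb E[F_{j+1}-c^*\mid\mathcal R]\ge\lambda(F_j-c^*)$. Jensen's inequality then gives
$$\mathbb E(F_{j+1}-c^*)_+\ge\lambda\,\mathbb E(F_j-c^*)_+ .$$
The variable $F_1$ takes arbitrarily large values with positive probability, so $\mathbb E(F_1-c^*)_+>0$. Therefore $\mathbb ET_n\ge\mathbb EF_n=\Omega(\lambda^n)$. ∎
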